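# Selecting a sparsest linear Gaussian causal model can take doubly exponentially many samples when competitors have bows and unbounded parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a generic parameter of a bow-free acyclic mixed graph, every sparsest representation of the covariance is equivalent to the generating graph, even if competitors may have bows and unbounded parameters. We study the statistical cost of admitting these competitors. We construct ancestral graphs of maximum degree nine on $p$ vertices that are imitated to doubly exponential accuracy by a Markov inequivalent graph with the same number of edges. The imitation holds at every parameter with unit error variances and edge magnitudes in $[r/2,r]$, for any $r\le1/200$, and no test reliably separates the two graphs with $2^{2^{p/4-1}}$ observations. When the generating model says only that half of the variables are mutually independent, the bound becomes $2^{2^{p^{2-o(1)}}}$. In both cases, edge-penalized likelihood over all acyclic mixed graphs misses the generating algebraic class with probability tending to one, from polynomial up to doubly exponential sample sizes. We also determine the worst-case order at which the separation between classes vanishes as generic edges weaken. It is $2^{p^{2+o(1)}}$. For maximal ancestral generating graphs, it falls to at most $p^4$ if competitors are either bow-free or bounded.

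## 1. Introduction

Sparsity is a standard way to choose among causal explanations of the same data. With hidden confounding, it amounts to preferring the explanation with the fewest direct effects and error correlations. This paper concerns the number of observations needed to apply that rule.

We work with the centered linear Gaussian structural equation model on $p$ variables,

$$
X=B^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega),\qquad \Phi(B,\Omega)=(I-B)^{-T}\Omega(I-B)^{-1}. \tag{1}
$$

The nonzero coefficients $B_{ij}$ are the directed edges $i\to j$ of an acyclic directed mixed graph (ADMG). The nonzero off-diagonal entries $\Omega_{ij}$ are its bidirected edges $i\leftrightarrow j$. A pair carrying both kinds of edge is a *bow*.

Asiaee, Pal, O'Quinn and Long (2026) prove that, for a generic parameter of a bow-free graph, all sparsest representations of the covariance are algebraically equivalent to that graph. The competitors in this theorem are unrestricted. For estimation they impose a compact parameter domain, and their condition for selecting the right class involves the distance $\Delta$ from the true covariance to the nearest competing model. Their lower bound, obtained from one-edge graphs with correlation $r$, requires on the order of $r^{-2}\log p$ observations. They leave open the dependence on $p$, and which competitors determine it.

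We show that, over the unrestricted class of their identification theorem, $\Delta$ can be doubly exponentially small on an entire box of parameters. The starting point is visible on three variables.

**Example 1 (A weak instrument imitates a direct effect).** Let $X_a,X_b,\epsilon$ be independent standard normal variables, and let $X_u=\beta X_a+\gamma X_b+\epsilon$. Now keep this equation, but give $X_a$ and $X_b$ a small correlation $\tau\ne0$. Then

$$
X_u=(\gamma+\beta/\tau)X_b+\epsilon',\qquad \epsilon'=\epsilon+\beta X_a-(\beta/\tau)X_b,\qquad \operatorname{Cov}(X_a,\epsilon')=0 .
$$

The perturbed distribution is represented by the graph with edges $a\leftrightarrow b$, $b\to u$ and $b\leftrightarrow u$, in which $a$ has no effect on $u$. As $\tau\to0$, it approaches the original distribution.

Sparsity rejects the imitation in Example 1, because it has three edges instead of two. The extra edge pays for the freedom to make a coefficient large. Our construction recovers that edge elsewhere in the graph. We delete bidirected edges so that the resulting equations *force* the coefficient to be large, by squaring it repeatedly. The imitating graph then has exactly as many edges as the generating graph.

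### 1.1. Related work

The closest statistical work is that of Evans (2020), who relates the difficulty of model selection to the order of contact between models. His examples include directed graphs with contact of order two, and ancestral graphs whose contact grows with the length of a discriminating path. Edgar and Battey (2026) apply this geometry to confidence sets of causal models. We measure contact along generic rays, whereas Evans measures it uniformly over a ball. We know of no earlier example in which either order is superpolynomial in $p$. Uhler et al. (2013) show that nearly unfaithful parameters can occupy a large volume. Our bounds use no near cancellation in the generating model.

Van Ommen and Mooij (2017) introduced algebraic equivalence, and their Corollary 4 describes exchanges of edges of the kind we use. Van Ommen (2024) notes that the constraints computed for a bow-free graph can have exponential degree, but high degree alone does not bring two models close together. Dörfler et al. (2024) encode arithmetic in missing bidirected edges by choosing the covariance entries. We use that idea with covariance entries that we cannot choose. Repeated squaring is a classical source of doubly exponential numbers in real algebraic geometry.

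To fit almost $p^2$ squarings into $p$ vertices, we use the sets of Behrend (1946) in the manner of Ruzsa and Szemerédi (1978). Lemma 3 adapts the linked chains that Balogh et al. (2019) built for graph bootstrap percolation; see also the dilation chains of Fabian, Morris and Szabó (2025).

### 1.2. Our contributions

First, we construct competitors that are doubly exponentially close to the generating model whenever its error variances are one and its edge magnitudes lie in $[r/2,r]$, with $r\le1/200$. For graphs of bounded degree, a bound of the same type holds with high probability for coefficients drawn uniformly from $[-1,1]$ (Section 3).

Second, we derive lower bounds for class selection over all ADMGs. Every estimator needs doubly exponentially many observations in the worst case. Moreover, edge-penalized likelihood, which includes the Bayesian information criterion (BIC), fails on data from the bow-free model itself (Section 4).

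Third, we prove upper bounds that determine the worst-case order of contact as $2^{p^{2+o(1)}}$. For maximal ancestral generating graphs, a superpolynomial order requires competitors that have both bows and unbounded parameters (Section 5).

Our competitors have very large coefficients, so the lower bounds do not apply on a compact domain of moderate size. They show that such a domain, or some other restriction, is statistically necessary.

### 1.3. Organization

Section 2 defines the separation and its order. Section 3 gives the construction, Section 4 its statistical consequences and Section 5 the upper bounds. Section 6 discusses what remains open. All proofs are in the Supplementary Material, Sections S1–S8, which follows the discussion.

## 2. Background and problem formulation

This section recalls the algebraic facts we need and defines the quantity we bound.

### 2.1. Covariance models and equivalence

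For an ADMG $H$ with $e(H)$ edges, let $\Phi_H$ be the map (1) as a function of the $p+e(H)$ free coordinates of $H$. Its entries are polynomials of degree at most $2p-1$. The *covariance model* $\mathcal M_H$ is its image over parameters with $\Omega\succ0$, and $\mathcal V_H$ is the complex Zariski closure of $\mathcal M_H$. Both are invariant under *rescaling*, that is, under $\Sigma\mapsto D\Sigma D$ for positive diagonal $D$.

Two graphs are *algebraically equivalent* if their varieties agree, and *Markov equivalent* if they imply the same conditional independences. We use the following facts (Asiaee et al., 2026, Lemmas 1 and 2):

- $\mathcal V_H$ is irreducible.
- $\dim\mathcal V_H\le p+e(H)$, with equality if $H$ is bow-free.
- Algebraic equivalence implies Markov equivalence.

The first two facts give

$$
\dim\mathcal V_G=p+e(G),\quad e(H)\le e(G),\quad \mathcal V_H\ne\mathcal V_G\qquad\Longrightarrow\qquad \mathcal V_G\not\subseteq\mathcal V_H. \tag{2}
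$$

### 2.2. The separation and its order

Let $G$ be bow-free with $e$ edges. For $t\in\mathbb R^e$, let $\Sigma(t)$ be the covariance given by edge coordinates $t$ and unit error variances. Put

$$
T_r=\{t:\ r/2\le|t_i|\le r\text{ for all }i,\ \Omega\succ0\}.
$$

**Definition 1 (Separation and separation order).** A *competitor* is an ADMG $H$ with $e(H)\le e$ and $\mathcal V_H\ne\mathcal V_G$. For a set $\mathcal A$ of parameters, the *separation* is

$$
\Delta_{\mathcal A}(t)=\inf\{\|\Phi(\theta)-\Sigma(t)\|_F:\ \theta\in\mathcal A\text{ is supported in a competitor}\}.
$$

The *separation order* $\nu_{\mathcal A}(G)$ is the infimum of all $N\ge0$ such that, for almost every $t$, we have $\Delta_{\mathcal A}(rt)\ge r^N$ for all sufficiently small $r>0$. We omit the subscript when $\mathcal A$ contains every parameter with $B$ acyclic and $\Omega\succ0$.

The separation controls the sample size. Let $S$ be the average of $XX^T$ over $n$ independent observations, and suppose that a number $0<\delta\le\Delta(t)$ is known. Choose a graph with the fewest edges among those whose model is within $\delta/2$ of $S$. If $\|S-\Sigma(t)\|_F<\delta/2$, this graph is algebraically equivalent to $G$. By Markov's inequality, the error probability is at most $8(\operatorname{tr}\Sigma(t))^2/(n\delta^2)$.

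**Problem.** Determine how large $\nu(G)$ can be on $p$ vertices, and how many observations class selection requires on an open set of parameters whose edges are bounded away from zero.

## 3. Imitation with the same number of edges

We first describe the generating graphs, then construct their competitors, and finally bound the distance between the two.

### 3.1. Two-layer graphs and ladders

A *two-layer graph* has a set $P$ of *sources* and a set $U$ of *responses*. Directed edges go from $P$ to $U$, bidirected edges lie within $U$, and any two responses with a common parent are adjacent. Such a graph is bow-free and ancestral, and

$$
\mathcal M_G=\{\Sigma\succ0:\ \sigma_{ij}=0\text{ for all nonadjacent }i\ne j\}. \tag{3}
$$

Indeed, the model has these zeros. Conversely, a matrix with these zeros is represented by $B_{su}=\sigma_{su}/\sigma_{ss}$, with $\Omega_{UU}$ equal to the conditional covariance of $X_U$ given $X_P$.

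We use two families.

- The *complete two-layer graph* $F_p$ has $\lfloor p/2\rfloor$ sources and every permitted edge. Its model says only that the sources are independent, so it is also the model of a directed acyclic graph.
- The *ladder* $L_K$ has responses $u_j,v_j$ and sources $a_j,b_j$ at each *stage* $j=0,\dots,K$. Let $Q_j=\{u_j,v_j,u_{j+1},v_{j+1}\}$ for $j<K$, and let $Q_K=\{u_K,v_K\}$. Each $Q_j$ is a bidirected clique and is the set of children of both $a_j$ and $b_j$. The ladder has $p=4K+4$ vertices and maximum degree at most nine.

For both families, $T_r$ has nonempty interior whenever $0<r\le1/200$. For the ladder, positive definiteness is then automatic.

**Definition 2 (Folding).** A *folding* of $L_K$ into a two-layer graph $G$ is a map $\varphi$ of vertices with three properties:

- (F1) It sends sources to sources, responses to responses, and edges to edges.
- (F2) Distinct edges have distinct images.
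- (F3) Any three edges whose images form a triangle themselves form a triangle.

A stage $k\ge1$ is *exposed* if $\varphi(a_k)$ and $\varphi(b_k)$ have no other preimages.

The identity map of $L_K$ is a folding that exposes every stage $k\ge1$. Given a folding, we use the names of ladder vertices and edges for their images as well.

### 3.2. Rival graphs

Fix a folding and a vector $t$ with nonzero coordinates. Starting from $z_0=0$, define $x_j$, $y_j$ and $z_j$ in turn by

$$
\begin{aligned}
\Omega_{u_{j-1}u_j}+B_{a_{j-1}u_{j-1}}\,x_j+B_{b_{j-1}u_j}\,z_{j-1}&=0,\\
\Omega_{u_{j-1}v_j}+B_{a_{j-1}u_{j-1}}\,y_j+B_{b_{j-1}v_j}\,z_{j-1}&=0,\\
\Omega_{u_jv_j}+B_{b_{j-1}u_j}B_{b_{j-1}v_j}+x_jy_j+B_{b_jv_j}\,z_j&=0.
\end{aligned}\tag{4}
$$

The first two equations make two affine copies of $z_{j-1}$, and the third multiplies them.

Suppose that $z_k\ne0$, and put $\beta=B_{a_ku_k}$. The equation

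$$
\beta(1-\tau^2)+z_k\tau=0 \tag{5}
$$

has exactly one root $\tau_k=\tau_k(t)$ in $(-1,1)$. It satisfies $0<|\tau_k|\le|\beta/z_k|$ and has the sign of $-\beta z_k$.

We call $t$ *nondegenerate* for stage $k$ if its coordinates are nonzero, $z_k\ne0$ and $\Omega\succ0$. For such $t$, the *rival covariance* $\Sigma_k(t)$ is obtained from $\Sigma(t)$ by giving $X_{a_k}$ and $X_{b_k}$ correlation $\tau_k$. The other entries of the source covariance, and the conditional law of $X_U$ given $X_P$, are unchanged.

**Lemma 1 (Rival graphs).** *Let $k$ be an exposed stage of a folding into a two-layer graph $G$ with $e$ edges. There is an ADMG $H_k$ with exactly $e$ edges, not Markov equivalent to $G$, such that $\Sigma_k(t)\in\mathcal M_{H_k}$ for every nondegenerate $t$.*

The graph $H_k$ gains $3k$ bows, one for each unknown in (4), and loses $3k$ bidirected edges, one for each equation. As in Example 1, it also trades the effect $a_k\to u_k$ for the edge $a_k\leftrightarrow b_k$.

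Let $g_s$ be the vector of total effects of the source $s$, with entry one at $s$ and entries $B_{su}$ at the responses. Then $\Sigma_k(t)-\Sigma(t)=\tau_k(g_{a_k}g_{b_k}^T+g_{b_k}g_{a_k}^T)$. If all coefficients have magnitude at most one, Lemma 1 therefore gives

$$
\Delta(t)\le2p\,|\tau_k(t)|. \tag{6}
$$

### 3.3. The size of the separation

Two lemmas complete the construction. The first shows that $\tau_k$ is doubly exponentially small in $k$. The second shows that $k$ can be almost quadratic in $p$.

**Lemma 2 (Repeated squaring).** *Let $\kappa\ge1$ and $0<r\le1/(4\kappa^3)$. If $r/\kappa\le|t_i|\le r$ for all $i$, then $z_k\ne0$ and $|\tau_k|\le(4\kappa^2r)^{2^k}$ for $1\le k\le K$.*

**Lemma 3 (Long foldings).** *There is an absolute constant $c$ with the following property. For all large $p$, some ladder has a folding into $F_p$ with at least $p/250$ exposed stages of index at least*

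$$
k_p=p^2\exp(-c\sqrt{\log p}).
$$

**Theorem 4 (Doubly exponentially small separation).** *Let either $G=L_K$ and $k=K=p/4-1\ge1$, or $G=F_p$ and $k=k_p$ with $p$ large. For every $0<r\le1/200$ and every $t\in T_r$,*

$$
\Delta(t)\le2p\,(16r)^{2^k}.
$$

*Moreover, $\nu(G)\ge2^k$.*

The bound holds for every sign pattern and has no exceptional set. No further genericity or faithfulness condition on the generating parameter can avoid it without excluding all of $T_r$. Weak edges are not essential either.

**Proposition 5 (Random parameters).** *On $L_K$, draw the coefficients uniformly from $[-1,1]$ and the error covariances uniformly from $[-1/6,1/6]$, all independently. With probability tending to one as $K\to\infty$, some folding into $L_K$ has an exposed stage $k$ for which $t$ is nondegenerate and*

$$
|\tau_k(t)|\le2^{-(3/2)^{K/2}}.
$$

## 4. Lower bounds for class selection

We now turn the small separation into two statistical statements. One concerns all estimators, and the other concerns penalized likelihood.

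### 4.1. Arbitrary estimators

A testing bound is informative only if sparsity identifies a class under both hypotheses. For $\Sigma(t)$, this is the theorem of Asiaee et al. (2026). Their dimension argument also applies to the rival.

**Lemma 6 (Both classes are identified).** *In the setting of Lemma 1, $\dim\mathcal V_{H_k}=p+e$. For almost every nondegenerate $t$, every sparsest representation of $\Sigma_k(t)$ has a graph algebraically equivalent to $H_k$, and every sparsest representation of $\Sigma(t)$ has a graph algebraically equivalent to $G$.*

**Theorem 7 (Testing bound).** *In the setting of Lemma 1, let $t$ be nondegenerate with $|\tau_k|\le1/2$, and write $\sim$ for Markov equivalence. Every estimator $\widehat G$ based on $n$ observations satisfies*

$$
\operatorname{pr}_{\Sigma(t)}(\widehat G\not\sim G)+\operatorname{pr}_{\Sigma_k(t)}(\widehat G\not\sim H_k)\ge1-\sqrt n\,|\tau_k|.
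$$

*If $t\in T_r$, $r\le1/200$ and $n\le2^{2^k}$, the right side is at least $1-8^{-2^k}$.*

Thus $2^{2^{p/4-1}}$ observations do not suffice for the ladder, and $2^{2^{p^{2-o(1)}}}$ do not suffice for $F_p$. This remains true if the estimator is told the value of $t$ and the two candidate graphs.

### 4.2. Edge-penalized likelihood

Theorem 7 permits an estimator that succeeds under $G$ and fails only under the rival, whose coefficients are implausibly large. Penalized likelihood is not such an estimator. Write

$$
\ell_S(\Sigma)=\tfrac12\log\det\Sigma+\tfrac12\operatorname{tr}(\Sigma^{-1}S),\qquad \ell_{\min}(H)=\inf_{\Sigma\in\mathcal M_H}\ell_S(\Sigma).
$$

**Theorem 8 (Failure on data from the bow-free model).** *Suppose that a folding into a two-layer graph $G$ has $m$ exposed stages of index at least $k_0$. Let $r\le1/200$ and $t\in T_r$, and draw $n\ge p$ observations from $N(0,\Sigma(t))$. There is an absolute constant $C$ such that both conclusions below hold outside an event of probability at most*

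$$
\frac{Cp^2}{nr^2}+\Big(\frac12+\sqrt n\,(50r)^{2^{k_0}}\Big)^m .
$$

*(i) For every $\lambda\ge0$, no minimizer of $\ell_{\min}(H)+\lambda e(H)$ over all ADMGs is algebraically equivalent to $G$.*

*(ii) No minimizer of $\ell_{\min}(H)$ over ADMGs with at most $e(G)$ edges is Markov equivalent to $G$.*

For the ladder, take the last $\lceil K/2\rceil$ stages. The exceptional probability then tends to zero as $p\to\infty$, uniformly over $t\in T_r$ and

$$
p^3/r^2\le n\le2^{2^{p/8}}.
$$

For $F_p$, Lemma 3 extends this range to $n\le2^{2^{k_p}}$.

Part (i) holds simultaneously for all $\lambda$, so it covers BIC and any data-dependent choice of the edge price. Part (ii) shows that knowing the true number of edges does not help. The reason is that each exposed stage supplies a rival that fits better than $G$ when one sample correlation has the right sign, and these signs are independent.

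**Remark 1 (Saturated penalties).** We count edges exactly because the continuous saturated penalties of Asiaee et al. (2026) already fail in the population once the parameter bounds are removed. Take a source $s$ with children $u,v,w$, and suppose that all coordinates of $t$ are nonzero. Move $\xi X_s$, $-(\Omega_{uv}/\xi)X_s$ and $-(\Omega_{uw}/\xi)X_s$ into the errors of $u$, $v$ and $w$. This gives an exact representation that gains three bidirected edges and loses two. As $\xi\to\infty$, two of the new edges tend to zero, so the limiting penalty is at most $e-1$. The generating parameter pays $e$ whenever the saturation threshold is below its smallest edge magnitude.

## 5. Upper bounds

The next result shows that no construction can do much better than Theorem 4.

**Theorem 9 (Unrestricted competitors).** *Let $G$ be bow-free with $p\ge2$ vertices and $e$ edges.*

*(i) We have $\Delta(t)>0$ for almost every $t$, and*

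$$
\nu(G)\le2p\,\min\{3^{p(p-1)/2},\ (2p)^{p+e}\}.
$$

*(ii) Suppose that the entries of $\Sigma(t)$ are fractions with a common denominator, and that the numerators and the denominator have at most $b$ bits. If $\Delta(t)>0$, then $\Delta(t)\ge2^{-b\,2^{Cp^2}}$ for an absolute constant $C$.*

Together, Theorems 4 and 9 give

$$
2^{p^2\exp(-c\sqrt{\log p})}\ \le\ \max_G\nu(G)\ \le\ 2^{O(p^2)},
$$

where the maximum is over bow-free graphs on $p$ vertices. Among graphs of maximum degree nine, with $p$ divisible by four, the maximum lies between $2^{p/4-1}$ and $2^{O(p\log p)}$.

Our rivals have both bows and large parameters. Removing either feature makes the order polynomial. We say that $G$ is *determined by independences* if $\mathcal M_G$ consists of all positive definite matrices that satisfy the conditional independences of $G$. This holds for two-layer graphs by (3), and for every maximal ancestral graph (Richardson and Spirtes, 2002, Theorem 8.14).

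**Theorem 10 (Bounded or bow-free competitors).** *Let $G$ be a bow-free graph on $p\ge2$ vertices that is determined by independences. If $\mathcal A$ is a bounded set of parameters, or is the set of all parameters with bow-free support, then $\nu_{\mathcal A}(G)\le p^4$.*

Theorem 10 concerns the limit $r\to0$ with $p$ and $\mathcal A$ fixed. For the same generating graph $F_p$, the order is at most $p^4$ on every compact domain, and at least $2^{p^{2-o(1)}}$ on the union of these domains.

## 6. Discussion

Allowing bows among competitors costs nothing for generic identification, but it can make selection from data infeasible. A likelihood search over graphs with bows should therefore bound or penalize the size of the parameters as well as count the edges. The compact domain of Asiaee et al. (2026) does this, and our results show that it is more than a technical convenience.

*The remaining gap.* We do not know whether the separation order can reach $2^{\Omega(p^2)}$. Foldings cannot achieve this. The image of a folding has $O(p^2)$ triangles, of which at least $K$ are edge-disjoint, so the triangle removal lemma forces $K=o(p^2)$.

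*Bounded competitors for general generating graphs.* The proof of Theorem 10 uses the low degree of independence constraints. A general bow-free graph imposes further constraints, and we do not know whether its separation order on a compact domain is always polynomial.

## Supplementary Material

### S1. Proof of Lemma 1

Write $\tau=\tau_k$ and $\zeta=-\beta/\tau$. By (5),

$$
\beta+\tau\zeta=0,\qquad \zeta+\tau\beta=z_k. \tag{7}
$$

Regard $B$ as a $P\times U$ matrix. Define a second $P\times U$ matrix $W$ by the following table. A star denotes the corresponding entry of $B$, and all entries not listed are zero.

| Row | $u_j$ | $v_j$ | $u_{j+1}$ | $v_{j+1}$ |
|---|---|---|---|---|
| $a_j$, $0\le j<k$ | $\ast$ | $0$ | $x_{j+1}$ | $y_{j+1}$ |
| $b_j$, $0\le j<k$ | $z_j$ | $\ast$ | $\ast$ | $\ast$ |
| $a_j$, $j=k$ | $\ast$ | $\ast$ | $0$ | $0$ |
| $b_j$, $j=k$ | $\zeta$ | $\ast$ | $0$ | $0$ |

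By (F1) and (F2), $W$ is well defined and is supported on the directed edges of $G$.

Under $\Sigma_k(t)$, the sources have a covariance $R$ that equals the identity except for the entries $\tau$ at $(a_k,b_k)$ and $(b_k,a_k)$. Also $X_U=B^TX_P+\epsilon_U$, with $\epsilon_U$ independent of $X_P$. Rewrite this equation as

$$
X_U=(B-W)^TX_P+(\epsilon_U+W^TX_P).
$$

This represents $\Sigma_k(t)$ with coefficients $B-W$ and the positive definite error covariance

$$
\Omega'=\begin{pmatrix}R&RW\\ W^TR&\Omega_{UU}+W^TRW\end{pmatrix}.
$$

Obtain $H_k$ from $G$ by three changes.

1. Replace each starred directed edge by a bidirected edge on the same pair, except that $a_k\to u_k$ is replaced by $a_k\leftrightarrow b_k$.
2. Add a bidirected edge on each of the $3k$ pairs that carry $x_1,\dots,x_k$, $y_1,\dots,y_k$, $z_1,\dots,z_{k-1}$ and $\zeta$.
3. Delete the $3k$ edges $u_{j-1}\leftrightarrow u_j$, $u_{j-1}\leftrightarrow v_j$ and $u_j\leftrightarrow v_j$ for $1\le j\le k$.

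The edges involved are distinct by (F2), so $H_k$ has $e$ edges. It is acyclic because its directed edges belong to $G$. It is not Markov equivalent to $G$, because it contains $a_k\leftrightarrow b_k$ while $G$ makes these two sources independent. It remains to check that the new representation is supported in $H_k$.

*Pairs of a source and a response.* The matrix $B-W$ vanishes at the starred entries. Since stage $k$ is exposed, rows $a_k$ and $b_k$ of $W$ are supported on $\{u_k,v_k\}$. Hence $RW$ agrees with $W$ outside this $2\times2$ block. Within the block, (7) gives

$$
(RW)_{a_ku_k}=0,\qquad (RW)_{b_ku_k}=z_k.
$$

Every nonzero entry of $RW$ therefore lies on a bidirected edge of $H_k$.

*Pairs of responses.* For distinct responses $w,w'$,

$$
\Omega'_{ww'}=\Omega_{ww'}+\sum_{s\in P}(RW)_{sw}W_{sw'}. \tag{8}
$$

If $w$ and $w'$ are nonadjacent in $G$, they have no common parent, and (8) vanishes.

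Now let $(w,w')$ be one of the deleted pairs $(u_{j-1},u_j)$, $(u_{j-1},v_j)$ or $(u_j,v_j)$. If the term of $s$ in (8) is nonzero, then $sw$, $sw'$ and $ww'$ are images of ladder edges. By (F2) and (F3), $s$ is then the image of a common parent of the pair in the ladder. Distinct common parents have distinct images by (F2). The sum can therefore be computed in the ladder.

The first two pairs have common parents $a_{j-1}$ and $b_{j-1}$, and (8) becomes the left side of the first two equations of (4). For the pair $(u_j,v_j)$, the parents $a_{j-1}$ and $b_{j-1}$ contribute $x_jy_j+B_{b_{j-1}u_j}B_{b_{j-1}v_j}$, and $b_j$ contributes $z_jB_{b_jv_j}$. The parent $a_j$ contributes zero, because $W_{a_jv_j}=0$ for $j<k$ and $(RW)_{a_ku_k}=0$. So (8) is the left side of the third equation. Thus $\Omega'$ vanishes on every deleted edge. ∎

### S2. Proof of Lemma 2

Put $\gamma=4\kappa^2r\le1/\kappa$ and $\mu_j=\min(|x_j|,|y_j|)$. If $\mu_j\ge1/\kappa$, then $\mu_j^2\ge4r\ge2(r+r^2)$, and the third equation of (4) gives

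$$
|z_j|\ge\frac{\mu_j^2-r-r^2}{r}\ge\frac{\mu_j^2}{2r}. \tag{9}
$$

We show by induction that $|z_j|\ge2\gamma^{1-2^j}$ for $j\ge1$. Since $z_0=0$, we have $\mu_1\ge1/\kappa$, and (9) gives $|z_1|\ge2/\gamma$.

If the bound holds for $j$, then $|z_j|\ge2/\gamma\ge2\kappa$. The first two equations of (4) give

$$
\mu_{j+1}\ge\frac{|z_j|}{\kappa}-1\ge\frac{|z_j|}{2\kappa}\ge1.
$$

By (9), $|z_{j+1}|\ge z_j^2/(2\gamma)\ge2\gamma^{1-2^{j+1}}$, which completes the induction. Finally,

$$
|\tau_k|\le\frac r{|z_k|}\le\frac{\gamma^{2^k}}{8\kappa^2}.\qquad∎
$$

### S3. Proofs of Lemma 3 and Theorem 4

*A Behrend set.* Choose a prime $q$ with $p/50\le q\le p/25$, and put $N=\lfloor q/6\rfloor$. We need a large set $\Lambda\subseteq\{1,\dots,N\}$ such that, for $d,d',d''\in\Lambda$ and positive integers $h,h'$ with $h+h'\le5$,

$$
hd+h'd'=(h+h')d''\quad\Longrightarrow\quad d=d'=d''. \tag{10}
$$

Let $s=\lceil\sqrt{\log N}\rceil$ and $M=\lfloor N^{1/s}/5\rfloor$. Some sphere about the origin contains at least $M^{s-2}/s$ points of $\{0,\dots,M-1\}^s$. Read these points as integers in base $5M$ and add one to each. After the added ones cancel, the equation in (10) involves no carries, so it holds for the digit vectors. Strict convexity of the ball then proves (10). The resulting set has $|\Lambda|\ge N\exp(-O(\sqrt{\log N}))$.

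*The map.* Give $u_j,v_j,a_j,b_j$ the positions $4j,4j+1,4j+2,4j+3$. The positions of adjacent vertices differ by at most five.

For each $d\in\Lambda$ in turn, lay down a *run* $J_d$ of $q$ consecutive positions, followed by five *private* positions. End with between $q$ and $q+3$ further private positions, so that the total has the form $4K+4$. Give each private position its own label, and label $i\in J_d$ by

$$
\varphi(i)=(i\bmod16,\ id\bmod q).
$$

The labeling is injective on each run, and positions with equal labels are congruent modulo 16. In particular, no label is shared by a source and a response.

There are at most $10q+3\le\lfloor p/2\rfloor$ labels of each type. We may therefore identify the labels with distinct vertices of $F_p$ of the same type, which gives (F1). The last $\lfloor q/4\rfloor\ge p/250$ stages are exposed. Their indices are at least $q|\Lambda|/4$, which is at least $k_p$ for a suitable $c$.

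*Property (F2).* We prove the following slightly stronger statement.

> $(\dagger)$ If $0<|i'-i|\le5$, $0<|j'-j|\le5$, $\varphi(i)=\varphi(j)$ and $\varphi(i')=\varphi(j')$, then $i=j$ and $i'=j'$.

The differences $i'-i$ and $j'-j$ agree modulo 16, so they have a common value $h$. If one of the four positions is private, then $i=j$ or $i'=j'$, and both equalities follow. Otherwise $i,i'\in J_d$ and $j,j'\in J_{d'}$ for some $d,d'$, since five private positions separate the runs. Subtracting labels gives $hd\equiv hd'\pmod q$. Hence $d=d'$, and injectivity on $J_d$ proves $(\dagger)$.

*Property (F3).* Let $(i_l,i_l')$, $l=1,2,3$, be edges with $\varphi(i_l')=\varphi(i_{l+1})$, where indices are cyclic. Put $h_l=i_l'-i_l$. The sum $h_1+h_2+h_3$ is divisible by 16 and has magnitude at most 15, so it is zero.

Suppose that one of the positions is private. After a cyclic shift, we may assume $i_3'=i_1$. Then $i_3-i_1'=h_2$, and the pairs $(i_1',i_3)$ and $(i_2,i_2')$ have the same labels. They coincide by $(\dagger)$, so the three edges form a triangle.

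Otherwise the edges lie in runs $J_{d_1},J_{d_2},J_{d_3}$, and $\sum_lh_ld_l\equiv0\pmod q$. Up to sign and order, this sum is $hd+h'd'-(h+h')d''$ with $h,h'\ge1$ and $h+h'\le5$. Its magnitude is at most $5N<q$, so it is zero. By (10) the three runs coincide, and injectivity on that run shows that the edges form a triangle. This proves Lemma 3. ∎

*Proof of Theorem 4.* Use the identity folding for $L_K$ and the folding of Lemma 3 for $F_p$. Each has an exposed stage of index at least $k$. The bound on $T_r$ follows from (6) and Lemma 2 with $\kappa=2$.

For the order, take any $t$ with nonzero coordinates, and put $\kappa=\max_i|t_i|/\min_i|t_i|$. Lemma 2 applies to $rt$ for all small $r$, and (6) gives $\Delta(rt)=O(r^{2^k})$. Hence $\nu(G)\ge2^k$. ∎

### S4. Proof of Proposition 5

Each response has at most five bidirected edges, so $\Omega\succ0$ by diagonal dominance. Almost surely, all coordinates are nonzero.

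The inclusion of stages $i-1,\dots,K$ is a folding of a shorter ladder into $L_K$ whose last stage is exposed. We may therefore start (4) at any step $i$, with input $z_{i-1}=0$.

Step $j$ of (4) uses seven coordinates, and these sets of coordinates are disjoint for different $j$. Let $s_j$ be the smallest of their magnitudes, so that $\operatorname{pr}(s_j<s)\le22s$. Let $w_j$ be the output of step $j$ on input zero. The $w_j$ are independent and identically distributed. Their distribution is unbounded, because $w_j$ is an almost surely nonzero quantity divided by the independent uniform variable $B_{b_jv_j}$.

Fix $Z\ge256$, and start at the first $i$ with $|w_i|\ge Z$. Then $\operatorname{pr}(i\le K/2)\to1$. Conditionally on $i$, the later steps keep their original distribution.

All coordinates have magnitude at most one. Hence, if $|z_{j-1}|\ge Y\ge Z$ and $s_j\ge Y^{-1/8}$, then

$$
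|z_j|\ge(Y^{7/8}-1)^2-2\ge Y^{3/2}.
$$

Put $Z_l=Z^{(3/2)^l}$. It follows that $|z_{i+l}|\ge Z_l$ for all $l\le K-i$, except with probability at most $22\sum_{l\ge0}Z_l^{-1/8}$. On this event, if $i\le K/2$, the last stage has

$$
|\tau|\le1/|z_K|\le2^{-(3/2)^{K/2}}.
$$

Letting first $K\to\infty$ and then $Z\to\infty$ proves the claim. ∎

### S5. Proofs of Lemma 6 and Theorem 7

The set $T$ of nondegenerate $t$ is open and semialgebraic, and it is nonempty by Lemma 2. For positive diagonal $D$ and $t\in T$, put

$$
\Psi(D,t)=D\,\Sigma_k(t)\,D\in\mathcal M_{H_k}.
$$

This map is injective. The source variances determine $D_{PP}$. The conditional covariance of $X_U$ given $X_P$ determines $D_{UU}$ and $\Omega_{UU}$. The regression coefficients then determine $B$.

An injective semialgebraic map preserves dimension (Bochnak, Coste and Roy, 1998, Theorem 2.8.8). Hence $\dim\mathcal V_{H_k}\ge p+e$, and equality holds because $H_k$ has $e$ edges.

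Let $H$ have at most $e$ edges, with $\mathcal V_H\ne\mathcal V_{H_k}$. By (2) and irreducibility, $\mathcal V_H\cap\mathcal V_{H_k}$ has dimension less than $p+e$. This intersection contains $\Psi(D,t)$ for every $D$ whenever $\Sigma_k(t)\in\mathcal M_H$. The set of such $t$ therefore has dimension less than $e$.

Discard these null sets for the finitely many graphs $H$. A sparsest representation of $\Sigma_k(t)$ has at most $e$ edges, so its graph has variety $\mathcal V_{H_k}$. The same argument applies to $\Sigma(t)$ and $G$. This proves Lemma 6. ∎

For Theorem 7, the two distributions have the same conditional law of $X_U$ given $X_P$. Hence

$$
\mathrm{KL}\{N(0,\Sigma_k(t))\,\|\,N(0,\Sigma(t))\}=-\tfrac12\log(1-\tau_k^2)\le\tau_k^2.
$$

By Pinsker's inequality, the laws of the two samples are within $\sqrt n\,|\tau_k|$ in total variation. The events $\{\widehat G\sim G\}$ and $\{\widehat G\sim H_k\}$ are disjoint, which gives the first claim. The second follows from Lemma 2, since $16r\sqrt2\le1/8$. ∎

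### S6. Proof of Theorem 8

Write $\Sigma=\Sigma(t)$ and $\psi(\mu)=\mu-1-\log\mu$. Almost surely $S\succ0$. Up to a constant, $2\ell_S(\Sigma')$ is the sum of $\psi$ over the eigenvalues of $\Sigma'^{-1}S$. Its sublevel sets are therefore compact, and by (3) it has a minimizer $\widehat\Sigma$ on $\mathcal M_G$.

Write $\widehat\Sigma=\Phi(\widehat B,\widehat\Omega)=\widehat D\,\Sigma(\hat t)\,\widehat D$. We show that, outside an event of the stated probability,

$$
\ell_{\min}(H_k)<\ell_{\min}(G)\quad\text{for some exposed stage }k. \tag{11}
$$

*Step 1: the fitted parameter is close to $t$.* Put $\varepsilon=r/80$. Since

$$
\mathbb E\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_F^2=p(p+1)/n,
$$

this norm is at most $\varepsilon$ outside an event of probability $Cp^2/(nr^2)$. Assume from now on that it is.

The function $\psi$ is monotone on each side of one, and $(\mu-1)^2/4\le\psi(\mu)\le(\mu-1)^2$ on $[1/2,3/2]$. Since $\ell_S(\widehat\Sigma)\le\ell_S(\Sigma)$, every eigenvalue of $\widehat\Sigma^{-1}S$ is within $2\varepsilon$ of one. With $\xi=4\varepsilon$, we obtain

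$$
(1-\xi)\Sigma\preceq\widehat\Sigma\preceq(1+\xi)\Sigma. \tag{12}
$$

Under $\Sigma$, a source $X_s$ and the linear form $X_u-\sum_{s'}B_{s'u}X_{s'}$ are uncorrelated and have unit variance. Under $\widehat\Sigma$, their covariance is $\widehat\sigma_{ss}(\widehat B_{su}-B_{su})$. Thus (12) gives $|\widehat B_{su}-B_{su}|\le\xi/(1-\xi)$.

Schur complements preserve the order in (12). So the entries of $\widehat\Omega_{UU}$ and $\Omega_{UU}$ differ by at most $\xi$.

Rescaling to unit error variances multiplies each edge coordinate by a factor in $[1-2\xi,1+2\xi]$. Hence $|\hat t_i-t_i|\le2\xi=r/10$ for all $i$.

Lemma 2, with $\kappa=3$ and $1.2r$ in place of $r$, now applies on the whole segment from $t$ to $\hat t$. On this segment $z_k$ and $\beta$ are continuous and nonzero. For each of the $m$ stages, $\hat\tau_k=\tau_k(\hat t)$ therefore has the same sign as $\tau_k(t)$, and

$$
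0<|\hat\tau_k|\le\eta:=(50r)^{2^{k_0}}.
$$

*Step 2: comparison of likelihoods.* The function $\ell_S$ is the sum of a term for the law of $X_P$ and a term for the conditional law of $X_U$. In $\mathcal M_G$ these two laws vary independently, so $\widehat\sigma_{ss}=S_{ss}$ for every source $s$.

By Lemma 1, the matrix $\widehat D\,\Sigma_k(\hat t)\,\widehat D$ belongs to $\mathcal M_{H_k}$. It has the same conditional law and the same source variances as $\widehat\Sigma$. Put $\rho_k=S_{a_kb_k}/(S_{a_ka_k}S_{b_kb_k})^{1/2}$. Then

$$
\ell_{\min}(H_k)-\ell_{\min}(G)\le\tfrac12\log(1-\hat\tau_k^2)+\frac{1-\hat\tau_k\rho_k}{1-\hat\tau_k^2}-1.
$$

The right side is negative if $\hat\tau_k\rho_k\ge\hat\tau_k^2$. By Step 1, this holds on the event

$$
A_k=\{\operatorname{sign}(\tau_k(t))\,\rho_k\ge\eta\}.
$$

*Step 3: independence.* The signs in the events $A_k$ are nonrandom, and different exposed stages use disjoint pairs of independent sources. So the events $A_k$ are independent.

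Each $\rho_k$ is distributed as one coordinate of a uniform point on the unit sphere in $\mathbb R^n$. Its density is symmetric and, since $n\ge3$, at most $\sqrt{n/(2\pi)}$. The probability that none of the $m$ events occurs is therefore at most $(1/2+\eta\sqrt n)^m$. A union bound with Step 1 proves (11).

*Step 4: conclusion.* A graph $H$ that is Markov equivalent to $G$ implies all the zeros in (3). Thus $\mathcal M_H\subseteq\mathcal M_G$, and (11) gives $\ell_{\min}(H)>\ell_{\min}(H_k)$. This proves (ii). If $H$ is algebraically equivalent to $G$, then in addition $e(H)\ge\dim\mathcal V_G-p=e(H_k)$. This proves (i). ∎

### S7. Proof of Theorem 9

We use three facts from Heintz (1983).

- The common zero set of $s$ polynomials of degree at most $d$ has irreducible components whose degrees sum to at most $d^s$.
- The closure of a linear image of an irreducible variety has degree at most that of the variety.
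- An irreducible variety $V$ is the common zero set of polynomials of degree at most $\deg V$.

*(i)* Fix a competitor $H$, and put $d_H=\deg\mathcal V_H$. Consider the complex pairs $(B,\Sigma)$, with $B$ supported in $H$, such that $(I-B)^T\Sigma(I-B)$ vanishes at every off-diagonal pair without a bidirected edge. They form an irreducible variety, isomorphic to the complex parameter space. It is defined by at most $p(p-1)/2$ equations of degree at most three. Projection to $\Sigma$ gives $d_H\le3^{p(p-1)/2}$.

For the second bound, intersect $\mathcal V_H$ with $\dim\mathcal V_H\le p+e$ generic hyperplanes. The intersection consists of $d_H$ points, all in the image of the complex map $\Phi_H$. Their preimage is defined by at most $p+e$ equations of degree less than $2p$, and each of its components maps to a single point. Hence $d_H\le(2p)^{p+e}$.

By (2) and invariance under rescaling, $\Sigma(t)\notin\mathcal V_H$ for some $t$. There is therefore a polynomial $f$ of degree at most $d_H$ that vanishes on $\mathcal V_H$ and for which $F(t)=f(\Sigma(t))$ is not identically zero.

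Take any $t$ with $F(t)\ne0$. Then $\Sigma(t)$ has positive distance from $\mathcal M_H$. Moreover, $r\mapsto F(rt)$ is a nonzero polynomial of degree at most $(2p-1)d_H$. Since $f$ is Lipschitz near $I=\Sigma(0)$, there is $c_t>0$ such that, for all small $r$,

$$
\operatorname{dist}(\Sigma(rt),\mathcal M_H)\ge c_t\,r^{(2p-1)d_H}\ge r^{2pd_H}.
$$

There are finitely many competitors, so (i) follows.

*(ii)* Let $H$ be a nearest competitor. Consider the statement, in one free variable $y$, that some $\Sigma'\in\mathcal M_H$ has $\|\Sigma'-\Sigma(t)\|_F^2<y$. It defines the interval $(\Delta(t)^2,\infty)$.

Express membership in $\mathcal M_H$ by the cubic equations above, together with a Cholesky factorization of $\Sigma'$ with positive diagonal. The statement becomes an existential formula with $O(p^2)$ quantified variables. Its polynomials have degree at most three and integer coefficients of $O(b+\log p)$ bits.

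For one block of $v$ quantified variables, one free variable and bounded degree, quantifier elimination multiplies the bit size by at most $2^{O(v)}$ (Basu, Pollack and Roy, 2006, Theorem 14.16). The endpoint $\Delta(t)^2$ is therefore a root of a nonzero integer polynomial whose coefficients have $b\,2^{O(p^2)}$ bits. Cauchy's lower bound for nonzero roots proves (ii). ∎

### S8. Proof of Theorem 10

*Reduction to bounded parameters.* Suppose that $\Sigma=\Phi(B,\Omega)$, where $(B,\Omega)$ has bow-free support. If $J$ is the set of parents of a vertex $v$, then $\Omega_{Jv}=0$. Equivalently,

$$
[(I-B)^T\Sigma]_{JJ}\,B_{Jv}=[(I-B)^T\Sigma]_{Jv}.
$$

The two bracketed blocks involve only the columns of $B$ indexed by $J$. If those columns are $O(\|\Sigma-I\|_F)$, then the matrix on the left is $I+O(\|\Sigma-I\|_F)$ and the right side is $O(\|\Sigma-I\|_F)$.

Induction along a topological order shows that $(B,\Omega)\to(0,I)$ as $\Sigma\to I$. The separation order depends only on covariances near $I$, so it suffices to treat bounded $\mathcal A$.

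*A volume bound.* Fix a competitor $H$. Choose a cube $\mathcal Q_0$ in its coordinate space that contains the parameters in $\mathcal A$ supported in $H$. Choose a larger cube $\mathcal Q$ that contains the rescalings of all points of $\mathcal Q_0$ by factors in $[1/2,2]$.

Put $d=p+e$ and $\alpha=1/(2p^2)$. Let $\pi(\Sigma)\in\mathbb R^d$ list the diagonal entries of $\Sigma$ and its entries on adjacent pairs of $G$. We claim that the set

$$
E_\delta=\pi\{\Sigma\in\mathcal M_G:\ \operatorname{dist}(\Sigma,\Phi_H(\mathcal Q))\le\delta\}
$$

has volume $O(\delta^\alpha)$ as $\delta\to0$.

Suppose first that $\mathcal M_H\subseteq\mathcal M_G$. Then $\dim\mathcal V_H<d$, so $\pi(\Phi_H(\mathcal Q))$ lies in a bounded part of a proper algebraic subset of $\mathbb R^d$. The $\delta$-neighborhood of such a set has volume $O(\delta)$ (Wongkew, 1993).

Otherwise, since $G$ is determined by independences, some minor $f$ vanishes on $\mathcal M_G$ but not on $\mathcal M_H$. Then $g=f\circ\Phi_H$ is a nonzero polynomial of degree at most $2p^2$. After a linear change of coordinates, $g$ is a constant multiple of a polynomial that is monic in one variable. Factoring in that variable gives

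$$
\operatorname{vol}\{\vartheta\in\mathcal Q:\ |g(\vartheta)|\le\delta\}=O(\delta^\alpha).
$$

Partition $\mathcal Q$ into cubes of side comparable to $\delta$. If a small cube contains a point whose image is within $\delta$ of $\mathcal M_G$, then $|g|=O(\delta)$ throughout that cube. Since $\dim\mathcal Q\le d$, there are $O(\delta^{\alpha-d})$ such cubes. Each accounts for a subset of $E_\delta$ of diameter $O(\delta)$, and hence of volume $O(\delta^d)$. This proves the claim.

*Conclusion.* Put $N=2p^2(e+1)\le p^4$. For each $t$, the set

$$
\{r>0:\ \operatorname{dist}(\Sigma(rt),\Phi_H(\mathcal Q_0))<r^N\}
$$

is semialgebraic. It therefore either contains some interval $(0,r_0)$ or is disjoint from one. Suppose that the first alternative holds on a set of $t$ of positive measure. Then it holds with a common $r_0$ on a bounded set $T$ of positive measure.

Because $G$ is bow-free, the map $(D,t)\mapsto\pi(D\,\Sigma(t)\,D)$ has a nonsingular diagonal derivative at $(I,0)$. It is therefore a diffeomorphism near that point. Let $\mathcal D$ be a small fixed neighborhood of $I$ among diagonal matrices. For small $r$, the image of $\mathcal D\times rT$ has volume at least a positive constant times $r^e$.

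This image lies in $E_{4r^N}$, which has volume $O(r^{e+1})$ by the claim. That is a contradiction. The second alternative therefore holds for almost every $t$ and every competitor, so $\nu_{\mathcal A}(G)\le N$. ∎
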